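# OPTIMAL CONTROL OF QUEUEING NETWORKS WITH HEAVY-TAILED SERVICE TIMES - STEADY-STATE ASYMPTOTICS VIA FLUID MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study non-preemptive scheduling in open multiclass networks with Poisson arrivals, arbitrary Markov routing and any fixed load below one. When service times are highly variable, the best steady-state performance is given, to leading order, by a fluid control problem in which one station is switched off for one unit of time. For regularly varying service times of index $a>1$ we determine the smallest possible tail constant (defined as an upper limit) of the holding cost and construct a policy which attains it. We do this both for controllers who learn the length of a service at its start and for controllers who do not. For the first kind we also prove a Pollaczek-Khinchine formula for networks: if the second moments of the service times grow, while the means stay fixed and some moment of order greater than one stays bounded, the minimal average cost is asymptotically a linear combination of the second moments with fluid values as coefficients. For re-entrant lines and $a\ge2$ our policies also minimize the tail constant of the response time.

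**Keywords**

Multiclass queueing network, fluid control problem, regular variation, tail optimality, average cost

## 1 Introduction

Scheduling problems for multiclass networks are usually posed in steady state, and very few of them can be solved. Their fluid approximation is a deterministic problem, but a transient one. Bäuerle (2002) showed for Markovian networks that the fluid value bounds the discounted and the finite horizon cost from below. She also showed that minimizers of the average cost optimality equation are optimal under fluid scaling (cf. Meyn (1997)). Policies with the latter property were constructed by Maglaras (2000) and Bäuerle (2000). These results do not say what a fluid optimal control achieves in steady state. The fluid bound for the average cost is zero, and fluid scaling ignores the bounded region in which a Markovian network spends most of its time. Steady-state guarantees for fluid-based policies have mainly been sought in heavy traffic, see e.g. Meyn (2005).

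We show that a fluid problem does determine optimal steady-state performance, at every fixed load, when services are non-preemptive and highly variable. Congestion is then caused by one long service. It blocks its station while the other stations choose where the backlog accumulates, and afterwards the backlog has to be drained. This suggests the quantity

$$\theta_j(p)=\min\Big\{\int_0^\infty c(x(t))^p\,dt\ \Big|\ x\text{ a fluid solution},\ x(0)=0,\ \text{station } j \text{ is off during } [0,1)\Big\},$$

where $c$ is the holding cost. There are two versions. The value $\theta^I_j$ just defined belongs to *informed* policies, which learn the length of a service when it starts. The value $\theta_j^B$ belongs to *blind* policies, and for it the fluid control must be constant on $[0,1)$.

Let $\lambda_k$, $S_k$ and $s(k)$ be the total arrival rate, the service time and the station of class $k$. Assuming Poisson arrivals and traffic intensities below one, we prove the following.

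(i) Let $\mathbb P(S_k>z)/\bar F(z)\to\nu_k$, where $\bar F$ is regularly varying of index $-a<-1$ and some $\nu_k$ is positive. Let $Q_\pi(z)$ be the long-run fraction of time during which the holding cost exceeds $z$ under policy $\pi$. In each of the two policy classes,
$$\min_\pi\ \limsup_{z\to\infty}\frac{Q_\pi(z)}{z\bar F(z)}=\frac a{a-1}\sum_k\lambda_k\nu_k\,\theta_{s(k)}(a-1).$$

(ii) Let the second moments of the service times grow, with fixed means and a bounded moment of some order $q>1$. The minimal average cost over informed policies is then asymptotically equal to
$$\sum_k\lambda_k\,\mathbb E[S_k^2]\,\theta^I_{s(k)}(1).$$
For linear $c$, the coefficient is the value of Bäuerle's fluid problem preceded by an outage.

(iii) The optima are attained (in (ii) asymptotically) by regenerative policies built from one fluid trajectory per station. Of the service time distributions they use only the means and, in (i), the index $a$.

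(iv) In a re-entrant line with $a\ge 2$, the policy of (i) for unit holding costs also minimizes the tail constant of the response time.

For the $M/G/1$ queue, (i) and (iv) give the constants of Asmussen et al. (1999) and Cohen (1973), and (ii) gives the leading term of the Pollaczek-Khinchine formula. Anantharam (1999) showed that a single server cannot avoid the effect of long services without preemption.

The closest results for networks concern fixed disciplines. Baccelli/Foss (2004) and Baccelli et al. (2005) computed the tail of the time needed to empty tandem and generalized Jackson networks from the fluid trajectory that follows one long service. We owe this picture to them. Heavy-tailed input is treated by Foss/Miyazawa (2014) for two nodes, and by Jagannathan et al. (2010) and Markakis et al. (2018) for max-weight scheduling.

Optimal tail constants are known for single stations, see Boxma/Zwart (2007), Yu/Scully (2024) and, for the preemptive $M/G/n$ queue, Li et al. (2026a,b). For light-tailed networks Stolyar (2003) optimizes the logarithmic decay rate. We know of no earlier result that identifies the optimal tail constant for networks of arbitrary topology.

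Section 2 describes the model and section 3 the fluid problem. Section 4 contains the lower bounds. The policies are constructed in section 5 and shown to match these bounds in section 6. Section 7 treats response times and examples.

## 2 The stochastic network problem

There are $J$ single-server stations and $K$ classes. Class $k$ is served at station $s(k)$. Vectors are rows, $|x|=\sum_k|x_k|$, and $\mathbf 1=(1,\dots,1)$.

External arrivals are independent Poisson processes with rates $\alpha=(\alpha_k)$. When a class $k$ service starts, its length is drawn, independently of the past, from a distribution $F_k$ on $(0,\infty)$ with mean $m_k=1/\mu_k$. We write $S_k$ for a variable with this law. A service cannot be interrupted. At its end the job joins class $l$ with probability $p_{kl}$ and leaves with the remaining probability. We assume that $P=(p_{kl})$ is transient and that $\lambda=\alpha(I-P)^{-1}$ satisfies

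$$\lambda_k>0\ \text{ for all }k,\qquad \rho_j:=\sum_{s(k)=j}\lambda_km_k<1\ \text{ for all }j .$$

Put $A=\mathrm{diag}(\mu)(I-P)$. The vector $X(t)$ counts the jobs of each class, waiting or in service, and $X(0)=0$. Services are numbered in the order in which they are started, simultaneous starts being made one after the other.

A policy decides when a free server starts to work and which waiting job it takes. It may idle and randomize. It is *blind* if it uses only the arrivals, starts, completions and routing steps observed so far. It is *informed* if it may also use the lengths of the services in progress. Blind policies are thus special informed ones. No policy knows the length of a service before its start.

The holding cost $c$ is a norm which is nondecreasing on $\mathbb R_+^K$. Examples are $\sum_kc_kx_k$ with all $c_k>0$, and $\max_kx_k$. For $z,p>0$ let

$$Q_\pi(z)=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb P\big(c(X(s))>z\big)ds,\qquad G_\pi(p)=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\big[c(X(s))^p\big]ds .$$

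The average cost is $G_\pi(1)$. We always assume

**(M)** $\ \mathbb E S_k^q\le M$ for all $k$, where $q\in(1,2]$ and $M$ are fixed.

For the results on tails we assume the following condition, which implies (M) for suitable $q$ and $M$.

**(RV)** $\ \mathbb P(S_k>z)/\bar F(z)\to\nu_k\in[0,\infty)$, where $\bar F$ is regularly varying of index $-a$, $a>1$, and some $\nu_k$ is positive.

Under (RV), standard facts on regular variation (Bingham et al. (1987), Chapter 1) give

$$\frac{\mathbb E[S_k;\,S_k>z]}{z\bar F(z)}\to\frac{a\nu_k}{a-1},\qquad \frac{F_k(z\,d\ell)}{\bar F(z)}\to\nu_k\,a\,\ell^{-a-1}d\ell, \tag{1}$$

the second limit holding weakly on compact intervals in $(0,\infty)$.

Constants $C$ may change from line to line. They, and all statements of convergence in probability ($o_P$, $O_P$), are uniform over policies, histories and distributions $F_k$ which have the given means and satisfy (M).

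Let $\sigma$ be a stopping time, and condition on the history up to $\sigma$, including the lengths of the services in progress. Declare some of the subsequent services to be *counted*, each before its length is drawn. Let $T_k(t)$ be the time spent on counted class $k$ services during $[\sigma,\sigma+t]$, and $D_k(t)$ the number of them completed. Write the change of the state caused by external arrivals and counted services in this interval as

$$\alpha t-T(t)A+e(t).$$

**Lemma 1:**

a) As $r\to\infty$, the following are $o_P(r)$: $\sup_{t\le r}|e(t)|$, $\ \sup_{t\le r}|D_k(t)-\mu_kT_k(t)|$, and the length of the longest counted service started by time $\sigma+r$.

b) The number of subsequent services started by time $\sigma+r$ has mean at most $C(r+1)$. For $n\ge C(r+1)$ it reaches $n$ with probability at most $e^{-n/C}$.

**Proof:** a) The lengths of successive counted class $k$ services are i.i.d., and so are their routing steps. (Extend a finite sequence by independent copies.) By the inequalities of Doob and von Bahr/Esseen (1965), the largest of the first $n$ centred partial sums has absolute $q$-th moment at most $Cn$, so it is $o_P(n)$. The renewal process of the lengths therefore stays within $o_P(r)$ of $\mu_kt$ on $[0,r]$, and the first $Cr$ lengths are $o_P(r)$. Now $D_k(t)$ is this renewal process evaluated at $T_k(t)\le r$. The same estimate for routing steps and arrivals gives the claim for $e$.

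b) By (M) there is $r_0$ with $\mathbb E[S_k\wedge r_0]\ge m_k/2$ for all $k$. The lengths of the services in question, truncated at $r_0$, add up to at most $J(r+r_0)$. Optional stopping gives the first claim and the Azuma-Hoeffding inequality the second. □

The next estimate is a form of the inequality of Fuk/Nagaev (1971).

**Lemma 2:**

Let $\xi_1,\xi_2,\dots\ge0$ be adapted, with conditional means at most $\eta$ and conditional $q$-th moments at most $M$. If $d>0$ and $0<\delta<\eta(q-1)/d$, then
$$\mathbb P\Big(\sum_{i\le n}\xi_i>3\eta n,\ \max_{i\le n}\xi_i\le\delta n\Big)\le Cn^{-d}.$$

**Proof:** Put $\varphi=d\log n/(\eta n)$. For $y\ge0$ we have $e^y\le1+y+y^qe^y$. Hence the conditional mean of $e^{\varphi\xi_i}1\{\xi_i\le\delta n\}$ is at most $1+\varphi\eta+\varphi^qMn^{d\delta/\eta}$, which is at most $e^{2\varphi\eta}$ for large $n$. Markov's inequality gives the bound $e^{-\varphi\eta n}=n^{-d}$. □

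## 3 The fluid problem

Let $U=\{u\ge0\mid\sum_{s(k)=j}u_k\le1\text{ for all }j\}$ and $b(u)=\alpha-uA$. A *fluid solution* is a path $x(t)=x(0)+\int_0^tb(u(s))ds\ge0$ with measurable $u(t)\in U$. Solutions are uniformly Lipschitz. Those starting at $0$ satisfy $|x(t)|\le|\alpha|t$, and we fix $C_1\ge1$ such that they satisfy $c(x(t))\le C_1t$.

For $p>0$ let $V_p(x)$ be the infimum of $\int_0^\infty c(x(t))^pdt$ over solutions starting at $x$. For linear $c$, $V_1$ is the fluid value function of Bäuerle (2002). Rescaling time and space, as in her Theorem 3, gives $V_p(\gamma x)=\gamma^{p+1}V_p(x)$.

Let $U_j=\{u\in U\mid u_k=0\text{ if }s(k)=j\}$. The *outage problem* of station $j$ is

$$(F_j)\quad\begin{cases}\int_0^\infty c(x(t))^p\,dt\to\min\\ x\text{ is a fluid solution with }x(0)=0\\ u(t)\in U_j\ \text{ for }t<1.\end{cases}$$

Its value is $\theta_j^I(p)$. If in addition $u$ has to be constant on $[0,1)$, the value is

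$$\theta_j^B(p)=\min\Big\{\frac{c(v)^p}{p+1}+V_p(v)\ \Big|\ v\in b(U_j),\ v\ge0\Big\}. \tag{2}$$

For $\bullet\in\{I,B\}$ we define

$$\kappa^\bullet=\frac a{a-1}\sum_k\lambda_k\nu_k\,\theta^\bullet_{s(k)}(a-1),\qquad \Theta^\bullet(p)=\sum_k\lambda_k\,\mathbb E[S_k^{p+1}]\,\theta^\bullet_{s(k)}(p).$$

**Lemma 3:**

a) $V_p$ is locally Lipschitz, and $|x|^{p+1}/C\le V_p(x)\le C|x|^{p+1}$.

b) Both versions of $(F_j)$ have a positive value and an optimal solution which vanishes after a finite time.

c) Every fluid solution starting at $0$ satisfies, for $L>0$ and $R\ge2$,
$$\int_L^{RL}c(x(t))^pdt\ge V_p(x(L))-CL^{p+1}/R .$$

**Proof:** a) The point $\alpha A^{-1}=(\lambda_km_k)$ is interior to $U$, so $0$ is interior to $b(U)$. Any two states $x,y$ can therefore be joined along a straight line in time $C|x-y|$. This gives the upper bound and the Lipschitz property. The lower bound holds because speeds are bounded.

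b) The sets $b(U)$ and $b(U_j)$ are compact and convex, so the Arzelà-Ascoli theorem and Fatou's lemma give optimal solutions. If $s(k)=j$, the $k$-th component of $x(1)A^{-1}$ equals $\lambda_km_k$. Thus $x(1)\ne0$ and the value is positive. For an optimal solution and $t\ge1$ we have $g(t):=\int_t^\infty c(x(s))^pds=V_p(x(t))$. By a), $\dot g\le-g^{p/(p+1)}/C$, so $g$ reaches zero in finite time.

c) By scaling let $L=1$. We may assume that the integral is smaller than $V_p(x(1))\le C$. Then $c(x(t))^p\le C/R$ for some $t\in[1,R]$, and so $V_p(x(t))\le C/R$. Now use $V_p(x(1))\le\int_1^tc(x(s))^pds+V_p(x(t))$. □

We also need a monotonicity property of the kind studied by Kella/Whitt (1996), in a form which does not look into the future.

**Lemma 4:**

Let $w$ be a fluid solution on $[0,r]$ with control $u$ and strictly positive components. There is a fluid solution $x\le w$ with $x(0)=0$ and control $\tilde u\le u$, such that $x$ on $[0,t]$ is determined by $w$ on $[0,t]$.

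**Proof:** Solve the linear equation $\dot x=\alpha-x\,\mathrm{diag}(u_k/w_k)A$ with $x(0)=0$. The path $w$ solves the same equation. The matrix $-\mathrm{diag}(u_k/w_k)A$ is non-negative off the diagonal, so $x\ge0$ and $w-x\ge0$. The control of $x$ is $\tilde u_k=u_kx_k/w_k\le u_k$. □

## 4 A lower bound

Suppose that a service of length $L$ starts at station $j$ at time $\sigma$. Call a job *new* if it arrives after $\sigma$, and count exactly the services of new jobs. The numbers of new jobs present at time $\sigma+t$ are
$$X^{new}(t)=\alpha t-T(t)A+e(t)\le X(\sigma+t).$$
Moreover $\dot T(t)\in U$ almost everywhere, and $\dot T(t)\in U_j$ for $t<L$. On the event

$$|e(t)|<h\quad\text{for all }t\le RL, \tag{3}$$

the path $w(t)=h\mathbf 1+\alpha t-T(t)A$ is a strictly positive fluid solution on $[0,RL]$. Let $x$ be the solution which Lemma 4 assigns to it, and put

$$\Gamma(x,L)=\int_0^Lc(x(t))^pdt+V_p(x(L)).$$

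By scaling, $\Gamma(x,L)\ge\theta_j^I(p)L^{p+1}$.

**Lemma 5:**

For every $\eta>0$ there is $R\ge2$ such that, for all sufficiently small $\varepsilon>0$ and all $0<h\le\varepsilon L$, (3) implies
$$\int_0^{RL}\Big[\big(c(X^{new}(t))\wedge C_1RL\big)^p-(\varepsilon L)^p\Big]dt\ \ge\ \Gamma(x,L)-\eta L^{p+1}.$$

**Proof:** Choose $R$ such that the error term in Lemma 3c) is at most $\eta L^{p+1}/2$. We have $x\le w\le X^{new}+2h\mathbf 1$ and $c(x(t))\le C_1RL$. Hence
$$c(X^{new}(t))\wedge C_1RL\ge\big(c(x(t))-C\varepsilon L\big)^+ .$$
Since $y\mapsto y^p$ is uniformly continuous on $[0,C_1R]$, the integrand is at least $c(x(t))^p-\eta L^p/(2R)$ for small $\varepsilon$. □

A policy may treat long services of different lengths differently. To bound its tail we therefore average over the levels $z$ on a logarithmic scale. This averaging produces the exponent $a-1$, and for blind policies also the constant control in (2).

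**Theorem 6:**

a) Let $p,\eta>0$ and $\mathbb ES_k^{p+1}<\infty$ for all $k$. Every informed policy satisfies $G_\pi(p)\ge(1-\eta)\Theta^I(p)-C$, where $C$ depends on the $F_k$ only through their means, $q$ and $M$.

b) Under (RV), $\limsup_{z\to\infty}Q_\pi(z)/(z\bar F(z))$ is at least $\kappa^I$ for every informed policy, and at least $\kappa^B$ for every blind policy.

**Proof:** We may assume $Q_\pi(z)\to0$, since otherwise the quantities to be bounded are infinite.

*Step 1: service rates.* Fix $\delta>0$. The probability that $c(X)>z$ throughout $[(1-\delta)t,t]$ is at most $Q_\pi(z)/\delta+o(1)$ as $t\to\infty$. At any time $s\le t$ with $c(X(s))\le z$, Lemma 1a), with $\sigma=0$ and all services counted, gives $D(s)=\lambda s+o_P(t)$. Let $t\to\infty$, $z\to\infty$ and $\delta\to0$ in this order. It follows that the expected number of class $k$ services started in $[0,t]$ is at least $\lambda_kt-o(t)$.

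*Step 2: disjoint windows.* Take $R,\varepsilon$ from Lemma 5 and numbers $1\le n<n'$. Go through the services in order. A service is *eligible* if it does not start in a window opened earlier. An eligible service with starting time $\sigma$ and length $L\in[n,n']$ opens the window $[\sigma,\sigma+RL)$. Windows are disjoint, and eligibility is known before the length is drawn.

By Lemma 1b), the expected number of ineligible services started in $[0,t]$ is at most
$$C(t+1)\max_k\mathbb E[RS_k+1;\,S_k\ge n]\le C(t+1)Rn^{1-q}.$$
Define
$$\Phi(y)=\int_{\varepsilon n}^{C_1Rn'}pz^{p-1}1\{y>z\}\,dz=\big((y\wedge C_1Rn')^p-(\varepsilon n)^p\big)^+ .$$
In a window, $\Phi(c(X))$ dominates the integrand of Lemma 5. Charge to each eligible service the integral of $\Phi(c(X))$ over its window, or zero if it opens none. Let $\gamma_k\ge0$ be a lower bound, valid for every history, for the conditional mean of the charge of an eligible class $k$ service. Windows have bounded length, so

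$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\,\Phi(c(X(s)))\,ds\ \ge\ \sum_k(\lambda_k-CRn^{1-q})\gamma_k. \tag{4}$$

*Step 3: proof of a).* Take $h=\varepsilon L$. By Lemma 1a), the conditional probability of (3) tends to one as $L\to\infty$. For a sufficiently large $n$, chosen uniformly under (M), we may therefore take
$$\gamma_k=\big(\theta^I_{s(k)}(p)-2\eta\big)^+\,\mathbb E[S_k^{p+1};\,n\le S_k\le n'].$$
The left side of (4) is at most $G_\pi(p)$. Let $n'\to\infty$ and note that $\mathbb E[S_k^{p+1};S_k<n]\le n^{p+1}$. Since all $\lambda_k\theta^I_{s(k)}(p)$ are positive, a) follows after adjusting $\eta$.

*Step 4: the charges under (RV).* Let $p=a-1$, $n'=\Lambda n$ and $h=\varepsilon n$, with $\Lambda>1$ fixed and $n\to\infty$. The conditional probability of (3) tends to one uniformly in $L\in[n,\Lambda n]$. We claim that, for policies of type $\bullet$, we may take

$$\gamma_k\ge n^a\bar F(n)\Big(a\nu_k\big(\theta^\bullet_{s(k)}(p)-\eta\big)\log\Lambda-C-o(1)\Big), \tag{5}$$

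with $C$ independent of $\Lambda$. By (1),
$$\mathbb E[S_k^a;\,n\le S_k\le\Lambda n]=(a\nu_k\log\Lambda+o(1))\,n^a\bar F(n),$$
which proves (5) for informed policies.

Now let the policy be blind and put $j=s(k)$. Fix all sources of randomness except $L$. Up to time $t$ the allocation $T$ is the same for all values $L>t$. Let $y$ be the path which Lemma 4 yields on $[0,\Lambda n]$ when $L=\Lambda n$. If (3) fails for this value of $L$, put $y(t)=\alpha t$.

Given the history, $y$ is independent of $L$. It is a fluid solution from $0$ with control in $U_j$. Since $h$ does not depend on $L$, we have $x=y$ on $[0,L]$ with conditional probability tending to one, uniformly in $L$. Also $\Gamma(y,L)=O(n^a)$. The mean charge is thus at least
$$\inf_y\int_{[n,\Lambda n]}\big(\Gamma(y,L)-\eta L^a\big)F_k(dL)-o(n^a\bar F(n)),$$
where the infimum is over all solutions from $0$ with control in $U_j$.

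Divide time and space by $n$. The functions $\ell\mapsto\Gamma(y,\ell)$ on $[1,\Lambda]$ are uniformly bounded and uniformly Lipschitz by Lemma 3a). So we may pass to the limit (1) uniformly in $y$. Put $v(t)=y(t)/t$. By convexity $v(t)\in b(U_j)$, and clearly $v(t)\ge0$. Fubini's theorem, homogeneity and (2) give

$$\begin{aligned}\int_1^\Lambda\Gamma(y,\ell)\,a\ell^{-a-1}d\ell&\ge\int_1^\Lambda\Big[c(y(t))^p(t^{-a}-\Lambda^{-a})+at^{-a-1}V_p(y(t))\Big]dt\\&\ge\int_1^\Lambda\big[c(v(t))^p+aV_p(v(t))\big]\frac{dt}t-C\\&\ge a\,\theta_j^B(p)\log\Lambda-C .\end{aligned}$$

This proves (5).

*Step 5: proof of b).* Let $\kappa$ be the upper limit in b), which we may assume finite. By Fatou's lemma for bounded functions, the left side of (4) is at most

$$\int_{\varepsilon n}^{C_1R\Lambda n}pz^{p-1}Q_\pi(z)\,dz\le(\kappa+o(1))\,p\,n^a\bar F(n)\log\frac{C_1R\Lambda}\varepsilon. \tag{6}$$

Here we used that $z^a\bar F(z)$ is slowly varying. Combine (4), (5) and (6), divide by $n^a\bar F(n)$ and let $n\to\infty$. Since $R$ and $\varepsilon$ do not depend on $\Lambda$, dividing by $\log\Lambda$ and letting $\Lambda\to\infty$ gives
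$$p\kappa\ge a\sum_k\lambda_k\nu_k\big(\theta^\bullet_{s(k)}(p)-\eta\big).$$
Finally let $\eta\to0$. □

## 5 Construction of stabilizing policies

Fix $p>0$ and $\bullet\in\{I,B\}$. For each station $j$ choose an optimal pair $(x^j,u^j)$ for the corresponding version of $(F_j)$. Choose $H\ge2$ such that all $x^j$ vanish on $[H-1,\infty)$.

The policy $\pi^\bullet_p$ works in *cycles*. A cycle begins in normal mode with the first arrival after the end of the preceding cycle, and time is measured from this arrival. A service which started at time $s$ is *overdue* if it is still in progress at a time $t\ge2s+1$. Within each class, jobs are served in order of arrival to that class.

*Normal mode.* Start no service until all servers are free. Then perform a *run* of consecutive *rounds*. In a round, each job present at its beginning receives exactly one service. Each station works through these services without idling, and the round ends when all stations have finished. If the network is empty in normal mode, the cycle ends. As soon as, in normal mode, the lowest-numbered service in progress is overdue, start a plan for it.

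*Plan mode.* Let this service be at station $j$ and have remaining length $L'$. The plan lasts for time $HL'$. With $t$ measured from its start, put
$$T^*(t)=\int_0^tu^j(s/L')\,ds .$$
Issue a class $k$ *ticket* whenever $\mu_kT_k^*(t)$ reaches a new positive integer. A free server takes the oldest waiting ticket of its station. It starts a service of that class if a job is available, and otherwise discards the ticket. At the end of the plan all remaining tickets are removed and normal mode resumes.

Plan mode is a tracking rule in the spirit of Bäuerle (2000) and Bertsimas/Sethuraman (2002). The policy $\pi_p^B$ is blind: on $[0,L']$ the function $T^*$ does not depend on $L'$, and afterwards $L'$ has been observed.

**Lemma 7:**

For every $d>0$ there are $\eta,\delta>0$ with the following property. If a run starts with at most $\eta n$ jobs, the probability that it starts more than $n$ services, the first $n$ of which have length at most $\delta n$, is at most $Cn^{-d}$. This also holds for a run which is continued without plans until the network is empty.

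**Proof:** An interrupted run is an initial piece of an uninterrupted one, so it suffices to treat the latter.

Put $\lambda'=(\alpha+\epsilon_0\mathbf 1)(I-P)^{-1}$, with $\epsilon_0>0$ so small that $\sum_{s(k)=j}\lambda'_km_k\le1$ for all $j$. Then $\lambda'P+\alpha\le(1-2\epsilon)\lambda'$ for some $\epsilon>0$. Let $X_i$ be the state at the beginning of round $i=0,1,\dots$, and put $s_i=\max_kX_{i,k}/\lambda_k'$.

Fix a truncation level $r$. Let $E_i$ be the sum of $(\text{length}-r)^+$ over the services of round $i$. Let $Y_j$ be the sum of $\text{length}\wedge r$ over those at station $j$. The round lasts at most $\max_jY_j+E_i$.

Condition on the history up to the beginning of round $i$. Then $\mathbb EY_j\le s_i$, so
$$\mathbb Ee^{\psi Y_j}\le\exp\big(s_i(e^{\psi r}-1)/r\big)\qquad(\psi\ge0).$$
The number $X_{i+1,k}$ is the sum of two independent terms. The routed jobs form a sum of independent Bernoulli variables with total mean at most $s_i(\lambda'P)_k$. The external arrivals are Poisson, given the length of the round. For $0<\psi\le1$ we have $e^\psi-1\le2\psi$, and therefore
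$$\mathbb E\exp\big(\psi(X_{i+1,k}-2\alpha_kE_i)\big)\le e^{(e^\psi-1)s_i(\lambda'P)_k}\sum_j\mathbb Ee^{\alpha_k(e^\psi-1)Y_j}.$$
If $\psi$ is small enough, depending on $r$, the right side is at most $J\exp(\psi(1-\epsilon)\lambda_k's_i)$. Take $\psi=\varphi/\lambda_k'$ with $\varphi$ small, use $\alpha_k\le\lambda'_k$ and sum over $k$:
$$\mathbb E\exp\big(\varphi(s_{i+1}-(1-\epsilon)s_i-2E_i)\big)\le JK .$$

Put $C_r=\log(JK)/\varphi$. By the maximal inequality for non-negative supermartingales, with probability at least $1-e^{-\varphi y}$,

$$\epsilon\sum_{i\le l}s_i\le s_0+2\sum_{i<l}E_i+C_r\,l+y\quad\text{for every round }l\text{ of the run}. \tag{7}$$

Call a round small if $s_i\le2C_r/\epsilon$. The other rounds contribute at most $\frac\epsilon2\sum_{i<l}s_i$ to $C_r\,l$. A small round starts with a bounded number of jobs. With probability bounded away from zero, all of them leave within $K$ services each and no job arrives meanwhile. This follows from the transience of $P$ and from Jensen's inequality, applied to $\mathbb E e^{-|\alpha|\cdot\text{work}}$. Hence the number of small rounds has a geometric tail.

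Consequently there is $C_0$, independent of $r$, such that outside an event whose probability is exponentially small in $y$,

$$\sum_{i\le l}|X_i|\le C_0\Big(|X_0|+\sum_{i<l}E_i+y\Big)\quad\text{for every round }l. \tag{8}$$

Now put $\eta=1/(6C_0)$ and $y=\eta n$. By (M), choose $r$ with $\mathbb E(S_k-r)^+\le\eta$ for all $k$, and take $\delta$ from Lemma 2. On the event in the statement, let $l$ be the round containing service $n+1$. The earlier rounds contain at most $n$ services. By Lemma 2, $\sum_{i<l}E_i\le3\eta n$ outside an event of probability $Cn^{-d}$. Then (8) would give $n<5C_0\eta n$, which is false. □

Let $\tau$ be the length of a cycle and $\bar\tau=\mathbb E\tau+1/|\alpha|$. Let $N$ be the number of its services, $N_k$ the number of those of class $k$, and $L_1,L_2,\dots$ their lengths. Put $L^*=\max_{i\le N}L_i$ and $Z=N+\tau$. At every moment of a cycle a service or a plan is in progress, and each service causes at most one plan. Hence

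$$\tau\le(H+1)\sum_{i\le N}L_i. \tag{9}$$

**Theorem 8:**

a) $\mathbb P(N>n)\le Cn^{-q}$, $\ \mathbb E\tau\le C$ and $\mathbb EN_k=\lambda_k\bar\tau$.

b) For $d>r>0$ there is $\beta_0$ such that, for $\beta\ge\beta_0$ and $y\ge1$,
$$\mathbb E[Z^r;\ Z>y,\ Z>\beta L^*]\le Cy^{r-d}.$$

**Proof:** We first show that for every $d$ there is $\delta>0$ with

$$\mathbb P\big(N>n,\ \max_{i\le n}L_i\le\delta n\big)\le Cn^{-d}. \tag{10}$$

Take $\eta,\delta'$ from Lemma 7 for the exponent $d+1$. Put $n_1=\lfloor n/2\rfloor$ and $t_1=(H+3)\delta n$, where $\delta\le\delta'/3$ is small. Outside an event of exponentially small probability, at most $\eta n_1$ jobs arrive by time $t_1$, and by Lemma 1b) fewer than $n/2$ services start by then. Assume this and the event in (10).

A service of length at most $\delta n$ can be overdue only before time $2\delta n$. All plans for the first $n$ services therefore end by time $(H+2)\delta n$. After the last of them, the servers are all free within a further time $\delta n$. Thus a run starts by time $t_1$ (at time $0$ if there is no plan) and continues until service $n+1$ has started. This run realizes the event of Lemma 7 with $n_1$ in place of $n$. Summing over the at most $n$ possible numbers of its first service gives (10).

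a) Let $g(n)=\mathbb E[N\wedge n]$. One of the first $N\wedge n$ services exceeds $\delta n$ with probability at most $g(n)M(\delta n)^{-q}$. By (10) with $d=2$,
$$g(n+1)-g(n)=\mathbb P(N>n)\le Cg(n)n^{-q}+Cn^{-2}.$$
Since $q>1$, the sequence $g$ is bounded. The same inequality now gives $\mathbb P(N>n)\le Cn^{-q}$, and (9) gives $\mathbb E\tau\le C$.

The cycles are i.i.d., so class $k$ services occur at the long-run rate $\mathbb EN_k/\bar\tau$. At the end of a cycle every job has completed its route. By the strong law of large numbers this rate also equals $\lambda_k$.

b) Let $\bar m=\max_km_k$ and $n=\lfloor y/(1+3(H+1)\bar m)\rfloor$. If $Z>y$, then by (9) either $N>n$, or $N\le n$ and $\sum_{i\le N}L_i>3\bar mn$. By (10) and Lemma 2, for a suitable $\delta$,
$$\mathbb P(Z>y,\ L^*\le\delta y)\le Cy^{-d}.$$
For $\beta\ge2/\delta$, this event contains $\{y<Z\le2y,\ Z>\beta L^*\}$. Summing over $y,2y,4y,\dots$ gives b). □

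## 6 Asymptotic optimality

Let $\Omega_{ik}$ be the event that the cycle has an $i$-th service and that this service is of class $k$. It is determined before $L_i$ is drawn, and

$$\sum_i\mathbb P(\Omega_{ik})=\lambda_k\bar\tau. \tag{11}$$

Let $\mathbb P^{i,L}$ be the law of the system in which the $i$-th service is given the length $L$.

**Lemma 9:**

There is $\beta_1$ with the following property. Fix $i$, $k$ and $0<\varepsilon<1/2$, and let $j=s(k)$. Call the cycle *regular* if service $i$ is its unique longest service, $Z\le\beta_1L$, and
$$|\tau-HL|\le\varepsilon L,\qquad\sup_{t\le\tau}c\big(X(t)-Lx^j(t/L)\big)\le\varepsilon L .$$
Then $\mathbb P^{i,L}(\Omega_{ik},\text{ the cycle is not regular})\to0$ as $L\to\infty$, uniformly under (M).

**Proof:** We work on $\Omega_{ik}$.

*Step 1: the plan starts early.* Let $\Sigma=L_1+\dots+L_{i-1}=O_P(1)$. As in (9), service $i$ starts by time $(H+1)\Sigma$. By time $2(H+1)\Sigma+1$ all earlier services and their plans are over, and service $i$ is overdue unless it has ended. No later service can cause a plan while service $i$ is in progress. So, with probability tending to one, the plan for service $i$ starts at a time $\sigma=O_P(1)$. Then $L'=L-O_P(1)$, and the state is $O_P(1)$ up to time $\sigma$. By Lemma 1a),

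$$\text{all other services started by time }(H+1)L\text{ have length }o_P(L). \tag{12}$$

*Step 2: the plan is followed.* Count all services started during the plan, and measure time from $\sigma$. All estimates in this step are uniform in $t\le HL'$.

Give a class $k$ ticket the weight $m_k$. Suppose that tickets have been waiting at some station throughout $(t_0,t]$, and that none was waiting just before $t_0$. Since $u^j\in U$, the tickets issued there during $[t_0,t]$ have total weight at most $t-t_0+C$. The server is busy throughout $(t_0,t]$. It spends only $o_P(L)$ of this time on uncounted services, by (12) and because station $j$ receives no tickets before time $L'$. By Lemma 1a) it has used tickets of total weight at least $t-t_0-o_P(L)$. Hence the number of waiting tickets is $o_P(L)$.

Let $Y_l(t)$ be the number of class $l$ tickets discarded by time $t$. We have shown that $D_l(t)=\mu_lT_l^*(t)-Y_l(t)+o_P(L)$. By Lemma 1a),
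$$X(\sigma+t)=L'x^j(t/L')+Y(t)(I-P)+e'(t),\qquad \bar e:=\sup_t|e'(t)|=o_P(L).$$

We bound $Y$ by the usual argument for the reflection map of Harrison/Reiman (1981). A class $l$ ticket is discarded only when $X_l=0$. Evaluate the last equation at the latest such moment up to $t$. Since $x^j\ge0$ and $Y$ is nondecreasing, we get $Y_l(t)\le(Y(t)P)_l+\bar e$. This is trivially true if no class $l$ ticket has been discarded. Therefore $Y(t)\le\bar e\,\mathbf 1(I-P)^{-1}$, and
$$X(\sigma+t)=L'x^j(t/L')+o_P(L).$$

*Step 3: the cycle ends soon afterwards.* The plan ends at cycle time $HL+O_P(1)$, with $o_P(L)$ jobs present. A service which is overdue at a time $t\ge L$ is longer than $L/2$. By (12), with probability tending to one no further plan starts before time $(H+1)L$.

Again by (12), all servers are free after a further time $o_P(L)$. Unless the network is empty, a run then starts with $o_P(L)$ jobs. Apply Lemma 7 to its uninterrupted continuation, with $n=\lceil\varepsilon'L\rceil$ and arbitrary $\varepsilon'>0$. One of the first $n$ lengths exceeds $\delta n$ with probability at most $nM(\delta n)^{-q}\to0$. So the run has $o_P(L)$ services, lasts for a time $o_P(L)$, and sees $o_P(L)$ arrivals.

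Since $x^j$ is Lipschitz and vanishes on $[H-1,\infty)$, the two displayed conditions follow. The remaining conditions follow from (12) and Lemma 1b). □

**Theorem 10:**

Assume (RV) and let $\bullet\in\{I,B\}$. The policy $\pi=\pi^\bullet_{a-1}$ satisfies
$$\lim_{z\to\infty}\frac{Q_\pi(z)}{z\bar F(z)}=\kappa^\bullet .$$
Hence it minimizes $\limsup_{z\to\infty}Q_\pi(z)/(z\bar F(z))$ over all informed policies if $\bullet=I$, and over all blind policies if $\bullet=B$.

**Proof:** Let $\Psi_z=\int_0^\tau1\{c(X(t))>z\}dt$. By the renewal reward theorem, $Q_\pi(z)=\mathbb E\Psi_z/\bar\tau$. Every job of a cycle is served in it, so $|X(t)|\le N$. Thus $\Psi_z\le Z$, and $\Psi_z=0$ unless $Z>z/C$.

Apply Theorem 8b) with $r=1$ and $d=a+1$, and fix $\beta\ge\max(\beta_0,\beta_1)$. Then
$$\mathbb E[\Psi_z;\,Z>\beta L^*]=O(z^{-a})=o(z\bar F(z)).$$
Split the remaining part of $\mathbb E\Psi_z$ according to the number and class of the first longest service. It equals $\sum_{i,k}f_{ik}(z)$, where

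$$f_{ik}(z)=\int\mathbb E^{i,L}\big[\Psi_z;\ \Omega_{ik},\ i\text{ is the first longest service},\ Z\le\beta L\big]F_k(dL). \tag{13}$$

The integrand is at most $\beta L\,\mathbb P(\Omega_{ik})$ and vanishes unless $L>z/C$. By (1), for large $z$ and all $i$,

$$f_{ik}(z)\le C\,\mathbb P(\Omega_{ik})\,z\bar F(z). \tag{14}$$

Fix $i,k,\varepsilon$ and let $j=s(k)$. On a regular cycle, $\Psi_z$ lies between the two numbers

$$\Psi^\pm_z(L)=L\int_0^{H+1}1\big\{L\,(c(x^j(t))\pm\varepsilon)>z\big\}dt . \tag{15}$$

These too are at most $CL$ and vanish unless $L>z/C$. By Lemma 9 and (1), $f_{ik}(z)$ therefore lies between the numbers $\mathbb P(\Omega_{ik})\,\mathbb E\Psi_z^\pm(S_k)$, up to an error $o(z\bar F(z))$. By Fubini's theorem, (1) and dominated convergence,
$$\frac{\mathbb E\Psi_z^\pm(S_k)}{z\bar F(z)}\to\frac{a\nu_k}{a-1}\int_0^{H+1}\Big(\big(c(x^j(t))\pm\varepsilon\big)^+\Big)^{a-1}dt .$$
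Letting $\varepsilon\to0$ we obtain
$$\frac{f_{ik}(z)}{z\bar F(z)}\to\mathbb P(\Omega_{ik})\,\frac{a\nu_k}{a-1}\,\theta_j^\bullet(a-1).$$
By (14) we may sum over $i$, and (11) gives the limit $\kappa^\bullet$. Optimality follows from Theorem 6b). □

**Remark:**

The criterion in Theorem 10 is the upper limit. In particular our policy is asymptotically at least as good as every policy of its class for which $Q_\pi(z)/(z\bar F(z))$ converges. We make no claim about the lower limit for policies whose ratio oscillates.

**Theorem 11:**

Let $p,\eta>0$ and $\mathbb ES_k^{p+1}<\infty$ for all $k$. There is a constant $C$, which depends on the $F_k$ only through their means and the constants $q,M$ in (M), such that
$$(1-\eta)\Theta^I(p)-C\ \le\inf_{\pi\text{ informed}}G_\pi(p)\ \le\ G_{\pi_p^I}(p)\ \le\ (1+\eta)\Theta^I(p)+C,$$
and $G_{\pi^B_p}(p)\le(1+\eta)\Theta^B(p)+C$.

In particular, if $\sum_k\mathbb ES_k^2\to\infty$ while the means, $q$ and $M$ stay fixed, the minimal average cost over informed policies is
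$$(1+o(1))\sum_k\lambda_k\,\mathbb E[S_k^2]\,\theta^I_{s(k)}(1),$$
and the single policy $\pi_1^I$ is asymptotically optimal.

**Proof:** The lower bound is Theorem 6a). Under $\pi=\pi^\bullet_p$ we have $G_\pi(p)=\mathbb E\Psi/\bar\tau$, where
$$\Psi=\int_0^\tau c(X(t))^pdt\le CZ^{p+1}.$$
Note that $Z>1$. Theorem 8b) with $r=p+1$ and $d=p+2$ gives $\mathbb E[\Psi;Z>\beta L^*]\le C$ for a suitable $\beta\ge\beta_1$. Decompose the rest as in (13). The integrand is now at most $CL^{p+1}\mathbb P(\Omega_{ik})$.

Let $\eta'>0$. By Theorem 8a), the terms with $i>i_0$ contribute at most
$$Ci_0^{1-q}\sum_k\mathbb ES_k^{p+1}\le\eta'\sum_k\mathbb ES_k^{p+1}$$
for a suitable $i_0$. On a regular cycle, $\Psi\le L^{p+1}\int_0^{H+1}(c(x^j(t))+\varepsilon)^pdt$. By Lemma 9 with small $\varepsilon$, there is $L_0$ such that for $i\le i_0$ and $L>L_0$ the integrand is at most
$$\big(\mathbb P(\Omega_{ik})\,\theta^\bullet_{s(k)}(p)+\eta'/i_0\big)L^{p+1}.$$
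The lengths $L\le L_0$ contribute at most a constant. Both $i_0$ and $L_0$ can be chosen uniformly under (M). By (11),
$$\mathbb E\Psi\le\bar\tau\,\Theta^\bullet(p)+2\eta'\sum_k\mathbb ES_k^{p+1}+C .$$
Since $\bar\tau\ge1/|\alpha|$ and all $\lambda_k\theta^\bullet_{s(k)}(p)$ are positive, a small $\eta'$ gives the upper bounds. □

The last statement of Theorem 11 applies, for example, to Pareto distributions whose index decreases to $2$. It also applies to Pareto distributions of a fixed index in $(1,2]$ which are truncated at a growing level. In both cases the distributions are rescaled to keep the means fixed.

## 7 Results for special networks

**A. Response times in re-entrant lines**

Suppose that all jobs arrive to class $1$, at a rate which we now denote by $\alpha$, and visit the classes $1,\dots,K$ in this order. Let $c(x)=|x|$, and put
$$W_\pi(z)=\limsup_{t\to\infty}\frac1{\alpha t}\,\mathbb E\big[\text{number of jobs arriving in }[0,t]\text{ whose response time exceeds }z\big].$$
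Policies may serve the jobs of a class in any order.

**Theorem 12:**

Assume (RV) with $a\ge2$, and let $\bullet\in\{I,B\}$. The minimum of $\limsup_{z\to\infty}W_\pi(z)/(z\bar F(z))$ over policies of type $\bullet$ is $\alpha^{1-a}\kappa^\bullet$. The policy $\pi^\bullet_{a-1}$ attains it as a limit.

**Proof:** *Lower bound.* Let $p=a-1\ge1$. We may assume $W_\pi(z)\to0$. Then the expected number of services of each class in $[0,t]$ is at least $\alpha t-o(t)$. This replaces Step 1 in the proof of Theorem 6.

Use the windows of Step 2, and let $\omega_1,\omega_2,\dots$ be the response times of the jobs arriving in one window. Uniformly over the window, the $l$-th youngest new job present has age at least $l/\alpha-o_P(L)$. Since $y\mapsto y^{p-1}$ is nondecreasing,
$$\sum_i(\omega_i\wedge RL)^p\ge\int_0^{RL}\sum_{\text{new jobs present at }t}p\,(\text{age})^{p-1}dt\ge\alpha^{1-p}\int_0^{RL}|X^{new}(t)|^pdt-o_P(L^{a}).$$
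Moreover $\Phi(\omega_i)\ge(\omega_i\wedge RL)^p-(\varepsilon L)^p$, and the window contains $\alpha RL+o_P(L)$ arrivals. For small $\varepsilon$, Lemma 5 therefore gives
$$\sum_i\Phi(\omega_i)\ge\alpha^{1-p}\big(\Gamma(x,L)-2\eta L^a\big)$$
with conditional probability tending to one.

Use this sum as the charge of the window. Step 4 applies with $2\eta$ in place of $\eta$ and an extra factor $\alpha^{1-p}$. The long-run expected charge per unit time is at most $\alpha\int_{\varepsilon n}^{C_1R\Lambda n}pz^{p-1}W_\pi(z)dz$. Step 5 now gives the bound $\alpha^{-p}\kappa^\bullet$.

*The policy $\pi^\bullet_{a-1}$.* Let $\Psi'_z$ be the number of jobs of a cycle whose response time exceeds $z$. Then $W_\pi(z)=\mathbb E\Psi_z'/(\alpha\bar\tau)$. Again $\Psi'_z\le Z$, and $\Psi'_z=0$ unless $Z>z$.

Jobs do not overtake each other. So a job which arrives at time $s$ is still present at time $s+z$ exactly when $|X(s+z)|$ exceeds the number of arrivals in $(s,s+z]$. Cover $[0,(H+1)L]$ by consecutive cells of length $\varepsilon L$. With probability tending to one, every cell contains between $(1-\varepsilon)\alpha\varepsilon L$ and $(1+\varepsilon)\alpha\varepsilon L$ arrivals. Add this to the definition of a regular cycle. Since $x^j$ is Lipschitz, the following holds on a regular cycle.

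- If some job of a cell contributes to $\Psi'_z$, then $L\big(|x^j((s+z)/L)|+C\varepsilon\big)>\alpha z$ for all $s$ in the cell.
- If $L\big(|x^j((s+z)/L)|-C\varepsilon\big)>\alpha z$ for some $s$ in a cell, then all its jobs contribute.

Also, $L|x^j(t)|>\alpha z$ implies $Lt>z$, because $|x^j(t)|\le\alpha t$. Hence $\Psi'_z/\alpha$ lies between the numbers $(1\pm\varepsilon)\Psi^\pm_{\alpha z}(L)$, where $\Psi^\pm$ is defined by (15) with $C\varepsilon$ in place of $\varepsilon$. The proof of Theorem 10 now gives
$$W_\pi(z)\sim\kappa^\bullet\,\alpha z\,\bar F(\alpha z)\sim\alpha^{1-a}\kappa^\bullet z\bar F(z).\qquad\square$$

The condition $a\ge2$ cannot be dropped. In the $M/G/1$ queue with $a<2$, non-preemptive last-come-first-served has a smaller tail constant than first-come-first-served (see the formulas in Borst et al. (2003)).

**B. Explicit solutions**

Consider a single station without feedback, with linear cost and $c_1\mu_1\ge\dots\ge c_K\mu_K$. The $c\mu$-rule solves the outage problem. Under it class $k$ grows until time $t_{k-1}$ and is empty at time $t_k=(1-\sum_{l\le k}\alpha_lm_l)^{-1}$. Therefore
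$$\Theta^I(1)=\Theta^B(1)=\frac12\Big(\sum_l\alpha_l\,\mathbb ES_l^2\Big)\sum_kc_k\alpha_kt_{k-1}t_k .$$
This is exactly the mean cost of the waiting jobs given by the formula of Cobham (1954).

Next consider $J$ stations in tandem, with arrival rate $\alpha$ and $c(x)=|x|$. Put $\bar\rho_j=\max_{l\ge j}\rho_l$. In $(F_j)$ the stations $l\ge j$ process nothing before time $1$. The output by time $t$ is thus at most $(t-1)^+\min_{l\ge j}\mu_l$. If all fluid is collected in front of station $j$, this bound is attained until the network is empty. Hence
$$\theta_j^I(p)=\theta_j^B(p)=\frac{\alpha^p}{(p+1)(1-\bar\rho_j)} .$$
In the regime of Theorem 11, the minimal mean number of jobs is therefore asymptotically
$$\sum_j\frac{\alpha^2\,\mathbb ES_j^2}{2(1-\bar\rho_j)},$$
for blind as well as for informed policies. The constant of Theorem 12 is $\frac\alpha{a-1}\sum_j\nu_j/(1-\bar\rho_j)$, in agreement with the tandem asymptotics of Baccelli/Foss (2004).

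**C. The value of information**

The constants $\kappa^I$ and $\kappa^B$ can differ. Take two stations in tandem with $\alpha=1$, $\mu_1=2$, $\mu_2=3$ and $c(x)=x_1+3x_2$. Let $a=2$, $\nu_1=0$ and $\nu_2=1$, so that $\kappa^\bullet=2\theta_2^\bullet(1)$.

In (2) the admissible velocities are $v=(1-y,y)$ with $0\le y\le1$. Since $\dot x_1\ge-1$, we have $V_1(v)\ge(1-y)^2/2$, with equality for $y=0$. The expression in (2) is thus at least $1+y^2/2$, and $\theta_2^B(1)=1$.

An informed controller can keep server 1 idle until time $0.9$ and let both servers work as much as possible afterwards. Then $x_1$ rises to $0.9$ and is empty at time $1.8$. The level $x_2$ is positive only between the times $0.9$ and $1.2$, with maximum $0.2$. The cost is $0.81+3\cdot0.03=0.9$. Hence $\kappa^I\le1.8<2=\kappa^B$.
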